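# Shrinkage and Admissibility via a Stretch and a Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the two main results of Davarnia and Cornuéjols on stochastic programs with normal data of unknown mean and identity covariance. For a quadratic loss whose matrix has trace larger than twice its largest eigenvalue, suitably bounded monotone shrinkage strictly improves on the maximum likelihood estimator (MLE). We prove this by stretching the sample space, without Stein's identity and without differentiating the shrinkage function. For a linear objective over the unit ball, the MLE solution is admissible, even when the norm of the mean is known. We prove this by reflecting the parameter space, without computing a posterior distribution or a derivative of the risk.

*Keywords:* Stochastic optimization, Shrinkage estimator, Admissible estimator, Change of variables, Reflection

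## 1. Introduction

When the coefficients of an optimization problem are known only through samples, the usual remedy is to optimize with their sample mean. Shrinking that mean towards a target sometimes leads to better decisions, as Jorion [12] observed for portfolios. Davarnia and Cornuéjols [10] showed that, for normal data, the answer depends on the form of the problem. Suitable shrinkage lowers the risk for an unconstrained quadratic objective under a trace condition, while no estimator dominates the MLE solution for a linear objective over a ball.

We obtain each of these results, at full strength, from one linear change of variables. The first follows because a small stretch increases volume faster than it decreases the shrinkage factor. The second follows because a point is closer to any point on its own side of a mirror than to that point's image. Neither proof uses a theorem from statistics.

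## 2. Problem Description

Let $x^1,\dots,x^T$ be independent observations from $\mathcal N(\mu,I)$, where $\mu\in\mathbb R^n$ is unknown. We denote the whole sample by $X$ and its mean, which is the MLE of $\mu$, by $\bar x$. Since $\sum_t\|x^t-\mu\|^2=\sum_t\|x^t-\bar x\|^2+T\|\bar x-\mu\|^2$, the density of $X$ has the form

$$
\mathcal G(X|\mu)=C(X)\,e^{-T\|\bar x-\mu\|^2/2},\qquad C(X)>0. \tag{1}
$$

The problem to be solved is $\max_{y\in\mathcal Y}\mathcal F(\mu,y)$. A *solution estimator* is any measurable function $\hat y$ of $X$ with values in $\mathcal Y$. Its *loss* and *risk* are

$$
\mathcal L(\mu,\hat y)=\max_{y\in\mathcal Y}\mathcal F(\mu,y)-\mathcal F(\mu,\hat y),
\qquad
\mathcal R(\mu,\hat y)=\mathbb E\,[\mathcal L(\mu,\hat y)].
$$

Given an estimator $\hat\mu$ of the mean, $\hat y_{\hat\mu}$ denotes the maximizer of $\mathcal F(\hat\mu,\cdot)$ over $\mathcal Y$. We call $\hat y_{\bar x}$ the *MLE solution estimator*. Estimators may be defined arbitrarily on null sets.

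## 3. Admissibility

One estimator *strictly dominates* another if its risk is never larger and is smaller for some $\mu$. An estimator that is not strictly dominated is *admissible*.

Stein [14] proved that $\bar x$ is inadmissible under squared error loss for $n\ge3$, and James and Stein [11] gave an explicit improvement. Baranchik [4] allowed monotone shrinkage functions, and the bound involving the trace and the largest eigenvalue goes back to Bock [8]. These two papers use Poisson mixtures of chi-square laws. The shortest proof of dominance that we know is the one in [13, Ch. 5] and [10], which applies Stein's integration by parts identity [15] to the shrinkage vector field. That proof differentiates the field, and a complete version must justify the identity at the field's pole. In [10] the loss matrix may also be singular and may depend on $\mu$.

For the unit ball, [10] deduces admissibility from a theorem of Beran [6] on means of known norm. Basu, Nguyen and Sun [5] extended admissibility to all compact feasible sets and gave two proofs. One computes the Hessian of a risk difference at $\mu=0$. The other identifies the MLE solution as the unique Bayes rule for a suitable prior. The shortest version of the latter that we know takes a centered normal prior and computes the posterior mean.

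The devices used below are old, although we have not seen them applied to these two statements. Reducing dominance to a lower bound on a cross term is standard [1, 9]. Replacing integration by parts with a small change of variables is familiar from Bismut's work [7]. Averaging the risk over an invariant prior is classical [13]. Pairing a point with its mirror image is the idea behind two-point symmetrization [2] and the optimality of natural selection rules [3].

## 4. Convex Quadratic Objective

The following is Proposition 1 of [10], with the hypothesis $c'\ge0$ weakened to monotonicity.

**Proposition 1.** *Assume that $\mathcal L(\mu,\hat y_{\hat\mu})=(\hat\mu-\mu)^\top Q_\mu(\hat\mu-\mu)$, where each $Q_\mu$ is a nonzero symmetric positive semidefinite matrix. Fix $x^0\in\mathbb R^n$ and let*

$$
\tilde x=\rho x^0+(1-\rho)\bar x,\qquad 
\rho=\frac{c(\|\bar x-x^0\|^2)}{T\|\bar x-x^0\|^2},
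$$

*where (i) $0<c(\cdot)<\inf_\mu 2\,\mathrm{tr}(Q_\mu)/\lambda_{\max}(Q_\mu)-4$, and (ii) $c$ is nondecreasing. Then $\mathcal R(\mu,\hat y_{\tilde x})<\mathcal R(\mu,\hat y_{\bar x})$ for every $\mu$.*

*Proof.* Fix $\mu$ and write $Q=Q_\mu$ and $\lambda=\lambda_{\max}(Q)$. Put $z=\sqrt T(\bar x-x^0)$ and $\theta=\sqrt T(\mu-x^0)$. Then $z$ has density $\varphi(z-\theta)$, where $\varphi$ is the standard normal density on $\mathbb R^n$, and

$$
\rho=\rho(z)=\frac{c(\|z\|^2/T)}{\|z\|^2},\qquad \sqrt T(\tilde x-\mu)=z-\theta-\rho z .
$$

Set $a=\mathbb E[\rho]$ and $b=\mathbb E[\rho\, z^\top Q(z-\theta)]$. These and the expectations below are finite: (i) gives $0<c<2n-4$, so $n\ge3$, and each quantity averaged is bounded by a multiple of $1+\|z\|^{-2}$.

Stretch by $M=I+sQ$, where $s>0$. Since $\|z\|\le\|Mz\|\le(1+s\lambda)\|z\|$, condition (ii) gives $\rho(Mz)\ge\rho(z)/(1+s\lambda)^2$. Therefore

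$$
\begin{aligned}
a&=\det M\int\rho(Mz)\,\varphi(Mz-\theta)\,dz\\
&\ge\frac{\det M}{(1+s\lambda)^2}\;
\mathbb E\Big[\rho\,\exp\Big(-s\,z^\top Q(z-\theta)-\tfrac{s^2}{2}\|Qz\|^2\Big)\Big]\\
&\ge\frac{\det M}{(1+s\lambda)^2}\Big(a-sb-\tfrac{s^2}{2}\,\mathbb E\big[\rho\|Qz\|^2\big]\Big)\\
&=a+s\big((\mathrm{tr}\,Q-2\lambda)a-b\big)+O(s^2).
\end{aligned}
$$

The first line is the substitution $z\mapsto Mz$. The second expands the square in $\varphi(z-\theta+sQz)$, the third uses $e^u\ge1+u$, and the last uses $\det M=1+s\,\mathrm{tr}\,Q+O(s^2)$. Letting $s\downarrow0$ shows that $b\ge(\mathrm{tr}\,Q-2\lambda)a$.

Expanding the loss and using $\rho\,z^\top Qz\le\lambda c$, where $c=c(\|z\|^2/T)$, we conclude that

$$
T\big(\mathcal R(\mu,\hat y_{\tilde x})-\mathcal R(\mu,\hat y_{\bar x})\big)
=\mathbb E[\rho^2z^\top Qz]-2b
\le\mathbb E\big[\rho\,(\lambda c-2\,\mathrm{tr}\,Q+4\lambda)\big]<0,
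$$

where the last inequality is (i). $\square$

The proof explains the threshold $\mathrm{tr}\,Q>2\lambda$. The stretch increases volume at rate $\mathrm{tr}\,Q$ and decreases $\rho$ at relative rate at most $2\lambda$.

Compared with the proof by Stein's identity, there is no vector field to differentiate, no boundary term at the pole, and no term in $c'$ to integrate. In particular, $c$ may have jumps. The only limit is taken in a rational function of $s$, outside all integrals.

**Example 1.** Let $\mathcal Y=\mathbb R^n$ and $\mathcal F(\mu,y)=\mu^\top y-\frac\tau2y^\top Ay$, with $A\succ0$ and $\tau>0$, as in [10]. Then $\hat y_{\hat\mu}=A^{-1}\hat\mu/\tau$, and completing the square gives the loss of Proposition 1 with $Q_\mu=A^{-1}/(2\tau)$. Functions $c$ satisfying (i) and (ii) exist exactly when $\mathrm{tr}(A^{-1})>2\lambda_{\max}(A^{-1})$.

## 5. Convex Quadratic Constraint

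We now turn to the constrained problem of [10].

**Example 2.** Let $\mathcal Y=\{y:\|y\|^2\le1\}$ and $\mathcal F(\mu,y)=\mu^\top y$. The loss is $\|\mu\|-\mu^\top\hat y$. For $\bar x\ne0$, the unique maximizer of $\bar x^\top y$ over $\mathcal Y$ is $\hat y_{\bar x}=\bar x/\|\bar x\|$.

The next result contains Proposition 2 of [10]. It covers every solution estimator, including those that are not of the form $\hat y_{\hat\mu}$.

**Proposition 2.** *In Example 2, let $k>0$, and let $\hat y$ be a solution estimator that is not almost everywhere equal to $\hat y_{\bar x}$. Then $\mathcal R(\mu,\hat y)>\mathcal R(\mu,\hat y_{\bar x})$ for some $\mu$ with $\|\mu\|=k$. In particular, $\hat y_{\bar x}$ is admissible for all $n$ and $T$.*

*Proof.* Put $w=\hat y_{\bar x}-\hat y$, a bounded function of $X$, and let $\sigma$ be the uniform distribution on the sphere $\|\mu\|=k$. By Fubini's theorem,

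$$
\int\big(\mathcal R(\mu,\hat y)-\mathcal R(\mu,\hat y_{\bar x})\big)\,d\sigma(\mu)=\int J(X)\,dX,
\qquad
J(X)=\int\mu^\top w\;\mathcal G(X|\mu)\,d\sigma(\mu).
$$

Since $J=0$ where $w=0$, it suffices to show that $J(X)>0$ whenever $w\ne0$ and $\bar x\ne0$.

Fix such an $X$. The maximizer $\hat y_{\bar x}$ is unique, so $\bar x^\top w>0$. Let $\mu'$ be the mirror image of $\mu$ in the hyperplane $w^\perp$. If $\mu^\top w>0$, then $\mu$ lies on the same side of the mirror as $\bar x$, so it is closer to $\bar x$ than $\mu'$ is. By (1), $\mathcal G(X|\mu)>\mathcal G(X|\mu')$. The reflection preserves $\sigma$ and changes the sign of $\mu^\top w$. Hence

$$
J(X)=\int_{\mu^\top w>0}\mu^\top w\,\big(\mathcal G(X|\mu)-\mathcal G(X|\mu')\big)\,d\sigma(\mu)>0. \qquad\square
$$

Like the Bayes proof in [5], this argument averages the risk. That proof is already short, so the saving is smaller here than in Section 4. The reflection gives the sign of the average directly, with no posterior to identify and no Gaussian integral to evaluate. It uses only that the likelihood decreases with the distance from $\mu$ to $\bar x$.

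The reflection also handles means of known norm, which neither a normal prior nor an expansion at $\mu=0$ can do. It therefore replaces the appeal to [6] in Proposition 3 of [10] as well.

**Proposition 3.** *Assume that $\|\mu\|=k>0$ is known.*

*(i) In Example 2, $\hat y_{\bar x}$ is admissible.*

*(ii) For the Lagrangian problem $\max_{y\in\mathbb R^n}\{\mu^\top y-\frac k2\|y\|^2+\frac k2\}$ with $n\ge3$, the estimator $\hat y_{\tilde x}$ strictly dominates $\hat y_{\bar x}$ whenever $c$ is nondecreasing and $0<c(\cdot)<2(n-2)$.*

*Proof.* (i) An estimator that equals $\hat y_{\bar x}$ almost everywhere has the same risk. By Proposition 2, any other estimator has a larger risk at some point of the sphere $\|\mu\|=k$.

(ii) Up to an additive constant, this is Example 1 with $A=I$ and $\tau=k$. Apply Proposition 1 with $Q_\mu=I/(2k)$. $\square$

Finally, Proposition 2 holds with the same proof for a linear objective over any nonempty compact set $\mathcal Y$, with $\hat y_{\bar x}$ any measurable choice of maximizer. The proof needs only that $\mathcal Y$ is bounded and that the maximizer is unique for almost every $\bar x$. Uniqueness holds because every maximizer is a subgradient at $\bar x$ of the finite convex function $v\mapsto\max_{y\in\mathcal Y}v^\top y$, and such a function is differentiable almost everywhere. This recovers the identity covariance case of [5, Theorem 1.1] and extends it to means of known positive norm.
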